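\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}

\title{The price of not observing collisions\\ in stochastic anti-coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ players who repeatedly choose among $K$ arms with player-dependent random rewards. Players who choose the same arm get nothing, and a player may stay idle. We determine, up to logarithmic factors, how the minimax regret grows with and without collision information. If the rewards have bounded $p$th moments, it grows like $T^{\max\{1/2,1/p\}}$ when collisions are observed and like $T^{p/(2p-1)}$ when they are not. The gap is polynomial for every finite $p$; for $p=2$ it is $\sqrt T$ against $T^{2/3}$. For bounded rewards the gap disappears: without collision information, the players match the centralized minimax regret, up to logarithmic factors, for all $m$, $K$ and $T$. They can also reach an $\eps$-Nash equilibrium of nearly maximum welfare in $\tO(\max\{m,K\}/\eps^2)$ rounds, which is optimal up to logarithmic factors.
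\end{abstract}

MSC2020 subject classification: Primary: 68Q32; Secondary: 68W15, 91A26.

\section{Introduction.}
In a stochastic bandit problem, a learner repeatedly pulls one of several arms and receives a random reward whose mean she does not know. Her \emph{regret} is what this ignorance costs her. In the multiplayer version, several learners pull arms simultaneously and cannot talk to each other. Those who pull the same arm \emph{collide} and receive nothing. The standard example is a set of radios sharing a set of channels. The quality of a channel depends on where a radio is located, so it is natural to let the means depend on the player. Lugosi and Mehrabian~\cite{LM} called the resulting model a \emph{stochastic anti-coordination game}.

There are two common feedback models. In one, a player is told whether she has collided. In the other, she sees only her reward, so a zero is ambiguous. A basic question is how much the missing bit is worth. Since the first guarantees for the second model were proved in~\cite{LM}, a sequence of papers has shown that it is worth remarkably little \cite{BP19,SXSY20,HCT,Gan}.

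The strongest of these results use two facts. All players have the same means, so an arm on which one player can detect a collision serves all of them. Also, a reward in $[0,1]$ with mean $\mu$ is positive with probability at least $\mu$, so detection is slow only when little is at stake. The first fact fails in anti-coordination games. The second was singled out in \cite[Section~5.2]{LM} and extended there, with a logarithmic loss, to sub-Gaussian rewards; it fails under moment assumptions. We find out what happens without these two facts.

\begin{enumerate}
\item We determine the minimax exponent of $T$ in both feedback models for rewards with bounded $p$th moments. For every finite $p$, the exponent is strictly larger without collision information. We know of no earlier polynomial separation of the two models for cooperative players with i.i.d.\ rewards.
\item For bounded rewards, we show that identical players without collision information attain the centralized minimax regret, up to logarithmic factors. This holds for every horizon, even with more players than arms, and needs no assumption on the means. In contrast, logarithmic regret on every fixed game is impossible.
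\item We show that, for bounded rewards, the players can reach an approximate Nash equilibrium of nearly maximum welfare almost as quickly as a central controller could find one.
\end{enumerate}

\subsection{Models and results.}
There are $m\ge2$ players and $K\ge1$ arms. We write $[m]=\{1,\dots,m\}$ and
\[
s=\min\{m,K\},\qquad n=\max\{m,K\},
\]
so that $sn=mK$. A pair $e=(i,a)\in[m]\times[K]$ is called an \emph{edge}. Each edge has an i.i.d.\ sequence of nonnegative rewards $Y_{e,t}$ with unknown mean $\mu_e$, and these sequences are independent. In round $t$, each player either pulls an arm or idles. Player $i$ receives $Y_{(i,a),t}$ if she is the only one to pull arm $a$, and receives $0$ if she collides or idles. She observes only her own reward. In the model \emph{with collision information}, she also observes whether she has collided.

The edges pulled without collision in round $t$ form a matching $M_t$. For a set $M$ of edges, put $\mu(M)=\sum_{e\in M}\mu_e$; we use the same notation for other weights. Let $M^*$ be a matching of maximum weight $V=\mu(M^*)$. Then
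\[
\text{Regret}=\sum_{t=1}^T\bigl(V-\mu(M_t)\bigr).
\]
We make the following assumptions; the last two are discussed in Section~\ref{sec:relax}.

\begin{description}
\item[Assumption 1.] For a known $p\in(1,\infty]$, every edge satisfies $\|Y_{e,t}\|_p\le1$. For $p=\infty$, this says that the rewards lie in $[0,1]$.
\item[Assumption 2.] Idling is allowed. This is the dummy action of~\cite{LM}.
\item[Assumption 3.] The players know $m$ and $T$.
\end{description}

As usual, the players share the clock and the numbering of the arms. In our algorithms they all run the same program, with private randomness and without identities. Our lower bounds hold even if they have identities and shared randomness. Put
\[
q=\frac{p}{p-1}\quad(q=1\text{ if }p=\infty),\qquad r=\max\{2,q\}.
\]
The notation $f=\tO(g)$ means $f\le Cg\log^C(nT)$. Here and in $O(\cdot)$ and $\Omega(\cdot)$, the constants depend only on $p$. Note that the regret never exceeds $sT$.

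\begin{theorem}\label{thm:upper}
(a) Without collision information, there is an algorithm with expected regret $\tO\bigl(sT(n/T)^{1/(q+1)}\bigr)$.

(b) With collision information, there is an algorithm with expected regret $\tO\bigl(sT(n/T)^{1/r}\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
(a) Without collision information, every algorithm has expected regret at least $\frac1{12}sT\min\{1,m/T\}^{1/(q+1)}$ on some game.

(b) Every algorithm, even a centralized one, has expected regret $\Omega\bigl(sT\min\{1,n/T\}^{1/r}\bigr)$ on some game.

(c) Let $m=K=2$. There is a game with Bernoulli rewards such that the following holds. If an algorithm without collision information has expected regret $O(\log T)$ on this game, then for every $\alpha>0$ it has expected regret at least $T^{1-\alpha}$, for all large $T$, on another fixed Bernoulli game.
\end{theorem}

For $T\ge n$ and $K=O(m)$, these theorems give the following minimax rates, up to logarithmic factors.
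\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
 & collisions observed & collisions not observed\\ \hline
$p=\infty$ & $s\sqrt{nT}$ & $s\sqrt{nT}$\\
$2\le p<\infty$ & $s\sqrt{nT}$ & $s\,n^{\frac{p-1}{2p-1}}\,T^{\frac p{2p-1}}$\\
$1<p<2$ & $s\,n^{1-\frac1p}\,T^{\frac1p}$ & $s\,n^{\frac{p-1}{2p-1}}\,T^{\frac p{2p-1}}$
\end{tabular}
\end{center}
The first row, the left column and all exponents of $T$ are tight without the condition $K=O(m)$. One case remains open. If $p<\infty$, collisions are not observed and $K$ is much larger than $m$, then our bounds may differ by a further factor of $(K/m)^{1/(q+1)}$.

The new exponent has a simple source. An edge with mean $\nu$ may pay nothing for $\nu^{-q}$ pulls. A player who has seen only zeros cannot be warned that she is destroying someone else's reward. If she persists, the team may lose $\nu^{-q}$; if she gives up, it may lose $\nu T$. These losses balance at $T^{q/(q+1)}=T^{p/(2p-1)}$. Most of our work goes into showing that this is the only obstacle.

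Our last result concerns equilibria. An assignment of actions is an \emph{$\eps$-Nash equilibrium} if no player gains more than $\eps$ in mean reward by changing only her own action. Its \emph{welfare} is the sum of the players' mean rewards. For $m\le K$, the algorithm of \cite[Theorem~3]{LM} reaches an $\eps$-Nash equilibrium with probability $1-\zeta$ in $O(\log(K/\zeta)(K/\eps^2+K^2/\eps))$ rounds. However, even an exact equilibrium may have welfare only $V/2$. At the expense of more logarithmic factors, we remove the quadratic term and obtain nearly maximum welfare.

\begin{theorem}\label{thm:nash}
Let $p=\infty$ and $\eps,\zeta\in(0,1)$. Without collision information, there is an algorithm that, with probability at least $1-\zeta$, settles within $(n/\eps^2)\log^{O(1)}(2n/\eps\zeta)$ rounds on an $\eps$-Nash equilibrium with welfare at least $V-s\eps$. For $\eps,\zeta\le10^{-3}$, this guarantee requires $\Omega(n/\eps^2)$ rounds, even for a centralized algorithm.
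\end{theorem}

We have not tried to keep the logarithmic factors small. Section~\ref{sec:related} reviews earlier work. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:relax} revisits the assumptions, and Section~\ref{sec:nash} proves Theorem~\ref{thm:nash}.

\section{Related work.}\label{sec:related}
A survey of multiplayer bandits is given in~\cite{survey}.

\subsection{Model with collision information.}
The musical chairs subroutine is due to Rosenski, Shamir and Szlak~\cite{RSS}. Boursier and Perchet~\cite{BP19} showed how to communicate through deliberate collisions. We use both ideas.

For player-dependent bounded rewards and $m\le K$, Bistritz and Leshem~\cite{BL} obtained polylogarithmic regret on fixed games, and Boursier, Kaufmann, Mehrabian and Perchet~\cite{BKMP} obtained worst-case regret $O(m^{3/2}\sqrt{KT\log T})$. The algorithm BEACON of Shi, Xiong, Shen and Yang~\cite{BEACON} improves this to $O(m\sqrt{KT\log T})$ and has regret $O(\log T)$ on every fixed game. So the rate in Theorem~\ref{thm:upper}(b) is known for bounded rewards; we need that part to establish the separation for finite $p$. The last two algorithms send all statistics to one leader, and the instance-dependent bound of BEACON contains a communication term $m^2K\log T$. We avoid such a term by computing in parallel.

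\subsection{Model without collision information.}
For bounded rewards with common means, Lugosi and Mehrabian~\cite{LM} proved logarithmic and square-root regret bounds. We borrow their idea that a player who receives nothing for long enough should leave. Their bounds for $m>K$ are exponential in $m/K$. The algorithms of \cite{BP19,SXSY20} send a bit by repeated pulls and need a lower bound on the means. Huang, Combes and Trinh~\cite{HCT} removed this requirement by having the players agree on one arm of nearly maximum mean. Our Lemma~\ref{lem:network} plays the same role when no common good arm exists. With shared randomness, square-root regret is possible with no collisions at all~\cite{BBS}.

For adversarial bounded rewards common to all players, Bubeck, Li, Peres and Sellke~\cite{BLPS} conjectured that regret $\Omega(T^{2/3})$ is unavoidable without collision information or shared randomness. Gan~\cite{Gan} recently refuted this with the bound $\tO(m^{3/2}\sqrt{KT})$.

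\subsection{Other models.}
Magesh and Veeravalli~\cite{MV} study player-dependent rewards that need not vanish on a collision. Heavy-tailed bandits were studied by Bubeck, Cesa-Bianchi and Lugosi~\cite{BCL}, from whom we take truncated means and the two-point distributions in the proof of Theorem~\ref{thm:lower}(b). Multi-agent versions with other kinds of feedback appear in \cite{DP,Feng}.

We also use ideas from parallel algorithms. Approximating transport problems to accuracy $\gamma$ in about $1/\gamma$ parallel iterations is known to be possible \cite{Sherman,JST}. We give a direct proof of the finite-precision version we need, using the conceptual prox-method of Nemirovski~\cite{Nem}. Rounding and decomposing by Euler partitions is classical \cite{Gabow,LPV,Cohen}. The halving of list lengths in Algorithm~\ref{alg} is related to the doubling of capacities in decremental matching~\cite{BPS}.

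\section{Proof of Theorem~\ref{thm:upper}.}\label{sec:upper}
We prove part (a) first and describe the changes for part (b) at the end. We may assume $T\ge n$. Let $\eps=2^{-J}$ with $J\ge1$ and $1/\eps\le4T$. We will give an algorithm with expected regret
\begin{equation}\label{eq:goal}
\tO(s\eps T+sn\eps^{-q}).
\end{equation}
Choosing $\eps$ within a factor $4$ of $(n/T)^{1/(q+1)}$ then proves part (a).

The algorithm has three ingredients. First, the players elect a group of \emph{clerks}, who can listen on distinct arms and whose total mean reward on these arms is comparable to $V$. The clerks act as a parallel computer in which one operation costs $\tO(\eps^{1-q})$ regret. Second, the clerks compute lists of nearly optimal matchings that together contain most edges of $M^*$. Third, they tell the other players their parts in these lists. This is slow on edges of small mean, so such edges are admitted only in late epochs, when the lists are short.

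\subsection{Preliminaries.}
Let $L=\lceil C_0\log(nT)\rceil$, where $C_0$ is a large constant depending on $p$. A \emph{word} consists of $O(L)$ bits.

\begin{lemma}\label{lem:est}
Let $Y\ge0$ have mean $\mu$ and $\|Y\|_p\le1$, and let $0<\delta\le1$.

(a) We have $\P\{Y>0\}\ge\mu^q$.

(b) From $O(L\delta^{-q})$ samples one can compute $\ell\ge0$ with $\ell\le\mu\le2\ell+\delta$.

(c) From $O(L\delta^{-r})$ samples one can compute $\ell\ge0$ with $\ell\le\mu\le\ell+\delta$.

\noindent In (b) and (c), $\ell$ is a multiple of $\delta/8$ and the failure probability is at most $2e^{-L}$.
\end{lemma}
\begin{proof}
Part (a) is H\"older's inequality applied to $\E[Y\mathbf 1\{Y>0\}]$.

Put $\theta=\delta/8$, $B=\theta^{1-q}$ and $Z=\min\{Y,B\}$. Then $0\le\mu-\E Z\le\theta$, since $Z=Y$ for $p=\infty$ and $B^{1-p}=\theta$ otherwise. Clearly $\E Z^2\le B\mu$. Also $\E Z^2\le\theta^{2-r}$, since $\E Z^2\le1$ for $p\ge2$ and $\E Z^2\le B^{2-p}=\theta^{2-q}$ for $p<2$. By Bernstein's inequality, with probability at least $1-2e^{-L}$, the average $\bar Z$ of $k$ samples satisfies
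\[
|\bar Z-\mu|\le\theta+\sqrt{2L\,\E Z^2/k}+BL/k .
\]
For $k\ge18L\theta^{-q}$, the right side is at most $\mu/3+2\theta$, and we take $\frac34(\bar Z-2\theta)^+$. For $k\ge18L\theta^{-r}$, it is at most $2\theta$, and we take $(\bar Z-2\theta)^+$. Rounding down to a multiple of $\theta$ gives (b) and (c).
\end{proof}

A \emph{$w$-window} is a block of $\lceil Lw^{-q}\rceil$ rounds. By Lemma~\ref{lem:est}(a), a player who spends a $w$-window alone on an edge of mean at least $w$ receives a positive reward, except with probability $e^{-L}$. So another player can send her a bit, by pulling the same arm throughout the window for $1$ and idling for $0$. Players who have no task always idle.

Before it settles on its final matching, the algorithm relies on polynomially many (in $nT$) events: windows, estimates, and the naming of the players below. Each fails with conditional probability $O(e^{-L})$ if no earlier one has failed. Hence some event fails with probability at most $1/T$, which adds at most $s$ to the expected regret. From now on we assume that nothing fails. We also count the regret of every preparatory step even if the game ends before it. This is valid because the regret of a round is nonnegative.

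\subsection{Electing the clerks.}
Let $N$ be the power of two in $[2n,4n)$. A \emph{sweep} consists of $N$ consecutive $\eps$-windows. A player \emph{follows lane} $z\in[N]$ if in the $t$th window she pulls the arm $a\in[N]$ with $a\equiv z+t\pmod N$, idling if $a>K$. Every lane visits every arm, and different lanes never meet.

\paragraph{Names.} In each of the first $3L$ sweeps, every unnamed player follows a random lane. If she receives a positive reward, that lane becomes her \emph{name} and she follows it in the remaining sweeps. Players who share a lane receive nothing, so names are distinct. An unnamed player with an edge of mean at least $\eps$ is named in each sweep with probability at least $1/3$. So she remains unnamed with probability at most $e^{-L}$. Unnamed players now idle forever.

\paragraph{Rough estimates.} The named players follow their lanes for $O(1)$ more sweeps and apply Lemma~\ref{lem:est}(b) with $\delta=\eps$. Let $\rho_e$ be the resulting estimate if it is at least $\eps$. For all other edges, including those of unnamed players, let $\rho_e=0$. Then
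\begin{equation}\label{eq:rough}
\rho_e\le\mu_e\le2\rho_e+3\eps\qquad\text{for every edge }e.
\end{equation}
A player is \emph{active} if she has an edge with $\rho_e>0$. All others idle forever. If nobody is active, then $V\le3s\eps$ and \eqref{eq:goal} holds. So assume that there are $m'\ge1$ active players.

\paragraph{Slow links.} An active player can receive one bit per sweep on any agreed lane. She follows the lane, and the sender either follows it too or idles. Disjoint pairs can do this simultaneously on distinct lanes. A sender who does not exist appears to send zeros.

\paragraph{Census.} Suppose every active player knows whether she belongs to a set $S$. Then in $\tO(1)$ sweeps all active players can learn $|S|$, and the members of $S$ can learn distinct ranks $1,\dots,|S|$. To do so, place the names at the leaves of a complete binary tree. A node is represented by the active player with the smallest name below it, if there is one. Going up level by level, the representatives of two siblings tell each other that they exist and how many members of $S$ lie below them. They use the lane given by the leftmost leaf of their parent. This also tells them which of them represents the parent. Going down, the representatives pass on $|S|$ and the number of members to the left of each node.

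\begin{lemma}\label{lem:network}
After $\tO(1)$ sweeps, the active players have distinct ranks $1,\dots,m'$ and know $m'$, a number $w\in[\eps,1]$ and an integer $c\in[s]$ with the following properties. Call the players of ranks $1,\dots,c$ the clerks, and assign each active player to the clerk with the same rank modulo $c$.

(i) The clerks own distinct arms, each of mean at least $w$ for its owner.

(ii) Each clerk knows the arms of all clerks, and each active player knows the arm of her clerk.

(iii) We have $V\le3s\eps+8(J+1)cw$.
\end{lemma}

Call a block of $O(L)$ consecutive $w$-windows a \emph{beat}. In one beat, any disjoint pairs can each transmit a word, provided that the receivers are clerks whose arms the senders know. By greedy edge coloring, a prearranged pattern of such messages in which each player sends or receives at most $\Delta$ words takes at most $2\Delta$ beats.

\begin{proof}
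For each $v\in\{1,1/2,\dots,\eps\}$, the active players play musical chairs for one sweep. Each follows her lane until she receives a positive reward on an edge with $\rho_e\ge v$, and then stays on that arm for the rest of the sweep. A moving player is alone on every arm that is not yet occupied, and she receives nothing on occupied arms. So the result is a maximal matching $G_v$ in the graph $\{e:\rho_e\ge v\}$. A census reveals $|G_v|$.

Let $w$ be the largest maximizer of $v|G_v|$. The clerks are the players in $G_w$, so $c=|G_w|$ and (i) holds. Two more censuses give the ranks.

A maximal matching has at least half the size of any matching. Hence $M^*$ has at most $2|G_v|$ edges with $\rho_e\in[v,2v)$, and $\rho(M^*)\le\sum_v4v|G_v|\le4(J+1)cw$. Now \eqref{eq:rough} gives (iii).

For (ii), in step $j=0,1,\dots,\lceil\log_2m\rceil$, each player of rank $i\le2^jc$ tells the player of rank $i+2^jc$ the arm of their common clerk, by a slow link on the lane given by the receiver's rank. Next, each clerk tells her arm to her cyclic predecessor by a slow link. The clerks can then pass all $c$ arms around the cycle in $O(c)$ beats, which take no longer than $\tO(1)$ sweeps.
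\end{proof}

The duration of every later step depends only on numbers known to all active players, so they stay synchronized.

By (iii), the regret of any round is at most $3s\eps+\tO(cw)$. The first term contributes at most $3s\eps T$ over the whole game. We therefore define the \emph{cost} of a step to be $cw$ times its number of rounds. Since $c\le s$ and $\eps\le w\le1$,
\begin{equation}\label{eq:cost}
\text{a sweep costs }\tO(sn\eps^{-q}),\qquad\text{and a beat costs }\tO(cw^{1-q})\le\tO(c\,\eps^{1-q}).
\end{equation}
In an \emph{upload}, every active player sends one word per arm to her clerk. This takes $O(K\lceil m/c\rceil)=O(sn/c)$ beats and costs $\tO(sn\eps^{1-q})$.

\subsection{Computing through collisions.}
A \emph{parallel program} runs for a prescribed number of steps on $W\ge c$ processors that share $O(W)$ words of memory, with concurrent reads and exclusive writes. Its \emph{work} is $W$ times the number of steps, and the work of consecutive programs adds up. In our applications, $W$ is polynomial in $nT$. Sorting, prefix sums and pointer jumping on $W$ items each take $\tO(W)$ work. The following simulation is standard.

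\begin{lemma}\label{lem:sim}
The clerks can run a parallel program, with input and output spread evenly among them in any prearranged way, at a cost of $\tO(\eps^{1-q})$ per unit of work.
\end{lemma}
\begin{proof}
Each clerk hosts $O(W/c)$ processors and memory cells. To serve the read requests of one step, sort the cells and requests together by address, using Batcher's network~\cite{Batcher}, a fixed sorting network of depth $O(\log^2W)$. Copy the content of each cell to the requests next to it by $O(\log W)$ doubling steps, and sort back. Writes are handled in the same way. This amounts to $\tO(1)$ prearranged patterns with $O(W/c)$ words per clerk. So a step takes $\tO(W/c)$ beats, and we apply \eqref{eq:cost}.
\end{proof}

Thus we can afford $\tO(sn/\eps)$ work, or about $1/\eps$ passes over the edges. The next lemma fits a linear program into this budget. In the next two lemmas, all input numbers are dyadic rationals that fit in a word.

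\begin{lemma}\label{lem:lp}
Let $A$ be a $0$--$1$ matrix with $O(sn)$ rows, at most $2sn$ columns, and at most three ones per column. Let the vectors $g$ and $\beta$ have entries in $[0,1]$ and $(0,1]$, respectively. Suppose that some $s$ rows with $\beta_i=1$ together contain a one in every column. For $0<\gamma\le1$, a parallel program with $\tO(sn/\gamma)$ work finds a feasible solution of
\[
\max\{\langle g,x\rangle: x\ge0,\ Ax\le\beta\}
\]
whose value is within $s\gamma$ of the maximum.
\end{lemma}
\begin{proof}
Let $\eta=1/16$ and $\tau=\lceil2(\log(2n)+8)/(\eta\gamma)\rceil$. Start with $x^0_j=1/(2n)$ for all $j$ and with $y^0=0$. In iteration $t\in[\tau]$, define for every vector $y$ with entries in $[0,2]$
\begin{gather*}
X(y)_j=x^{t-1}_j\exp\bigl(\eta(g-A^\top y)_j\bigr),\qquad h_i(y)=(AX(y))_i/\beta_i,\\
\Phi(y)_i=\clip\bigl(y^{t-1}_i+\eta(h_i(y)-1)\bigr),
\end{gather*}
where $\clip$ is the projection onto $[0,2]$.

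We claim that $\Phi$ is a contraction in the maximum norm. If $y$ moves along a segment at unit speed in this norm, then $h_i$ changes at rate at most $3\eta h_i$. Moreover, $\Phi(y)_i$ is locally constant wherever $\eta h_i>2+\eta$. So its rate of change is at most $3\eta(2+\eta)<1/2$.

Let $\xi\le1$ be a small inverse polynomial in $nT$. Iterating $\Phi$ for $O(L)$ steps, with evaluation error at most $\xi/8$, gives a vector $y^t$ with one-word entries in $[0,2]$ and $\|y^t-\Phi(y^t)\|_\infty\le\xi$. Set $x^t=X(y^t)$. This vector is stored exactly, through its exponent $\eta\sum_{u\le t}(g-A^\top y^u)$.

By induction, $x^t_j\le33$. Indeed, if $x^t_j>33$, then any row $i$ containing $j$ has $\Phi(y^t)_i=2$, so $y^t_i\ge1\ge g_j$ and $x^t_j\le x^{t-1}_j$, a contradiction. Hence all numbers are polynomially bounded, and $\Phi$ can be evaluated to the required accuracy with $\tO(sn)$ work. This proves the bound on the work.

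Let $x^*$ be optimal, and put $\KL(x\|z)=\sum_j(x_j\log(x_j/z_j)-x_j+z_j)\ge0$. The definition of $x^t$ gives
\[
\eta\langle g-A^\top y^t,x^*-x^t\rangle=\KL(x^*\|x^{t-1})-\KL(x^*\|x^t)-\KL(x^t\|x^{t-1}).
\]
Write $\|y\|_\beta^2=\sum_i\beta_iy_i^2$. Since $\Phi(y^t)$ is a projection, every $y$ with entries in $[0,2]$ satisfies
\[
\eta\langle Ax^t-\beta,y-\Phi(y^t)\rangle\le\tfrac12\|y-y^{t-1}\|_\beta^2-\tfrac12\|y-\Phi(y^t)\|_\beta^2 .
\]
Replacing $\Phi(y^t)$ by $y^t$ here causes an error of $O(sn\xi)$, which is at most $1/\tau$ if $\xi$ is small enough. Add the two displays, use $\langle y^t,\beta-Ax^*\rangle\ge0$, and sum over $t$. With $\bar x=\frac1\tau\sum_{t=1}^\tau x^t$, we get
\[
\eta\tau\bigl(\langle g,x^*-\bar x\rangle+\langle y,A\bar x-\beta\rangle\bigr)\le\KL(x^*\|x^0)+\tfrac12\|y\|_\beta^2+1 .
\]
As $x^*_j\le1$ and $\|x^*\|_1,\|x^0\|_1\le s$, we have $\KL(x^*\|x^0)\le s\log(2n)+s$. Let $v=\sum_i(A\bar x-\beta)_i^+$. Choose $y_i=2$ for the rows that $\bar x$ violates, and $y_i=0$ for the others. Then $\frac12\|y\|_\beta^2\le2\|A\bar x\|_1\le6\|\bar x\|_1\le6(s+v)$, so
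\[
\langle g,x^*-\bar x\rangle+2v\le\frac{s\log(2n)+8s+6v}{\eta\tau}\le\frac{s\gamma}2+v .
\]
Finally, multiply each $\bar x_j$ by the minimum of $1$ and the ratios $\beta_i/(A\bar x)_i$ over the rows $i$ containing $j$. The result is feasible, and its coordinates have decreased by at most $v$ in total. So its value is at least $\langle g,x^*\rangle-s\gamma/2$. Replacing its entries by one-word lower approximations loses at most another $s\gamma/2$.
\end{proof}

Now fix a set $E$ of edges, weights $\ell_e\in[0,1]$ and a \emph{bonus} $b\ge0$. Given $U\subseteq E$, the \emph{score} of a list $M_1,\dots,M_d$ of matchings in $E$ is
\[
\frac1d\Bigl(\sum_{j=1}^d\ell(M_j)+b\,\bigl|U\cap(M_1\cup\dots\cup M_d)\bigr|\Bigr).
\]
Let $F_d(U)$ be the maximum score of a list of length $d$.

\begin{lemma}\label{lem:list}
If $d$ is a power of two and $0<\delta\le1$, then a list of length $d$ with score at least $F_d(U)-s\delta$ can be computed with $\tO(sn(1+b)/\delta+sd)$ work.
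\end{lemma}
\begin{proof}
Take a variable of weight $\ell_e$ for each $e\in E$, and a \emph{bonus variable} of weight $\ell_e+b$ for each $e\in U$. Require that the variables at each player and at each arm sum to at most $1$, and that each bonus variable is at most $1/d$. Every list gives a feasible solution whose value is its score. Rescale the weights by a power of two and apply Lemma~\ref{lem:lp} with $\gamma$ of order $\delta/(1+b)$. We obtain a feasible $x$ of value at least $F_d(U)-s\delta$. Its entries are multiples of $1/Q$ for a power of two $Q\ge d$ with $\log Q=O(L)$. We view $Qx$ as a bipartite multigraph of maximum degree at most $Q$.

Such a multigraph can be \emph{split} into two halves so that every multiplicity and every degree is halved, up to rounding. Give $\lfloor z/2\rfloor$ copies of a variable of multiplicity $z$ to each half. At every vertex, pair up the leftover edges, leaving at most one unpaired. The pairings link these edges into paths and cycles. The cycles are even, because pairings at players and at arms alternate. Assign the edges of each path and cycle to the two halves alternately. By sorting and pointer jumping, a split takes work nearly linear in the number of nonzero variables.

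Split repeatedly, keeping only the heavier half, until the degree bound is $d$. The remaining multigraph has weight at least $d$ times the value of $x$, and contains each bonus variable at most once. It has at most $sd$ edges. Now split $\log_2d$ more times, keeping both halves. This gives $d$ matchings whose score is at least the value of $x$.
\end{proof}

\subsection{Delivering a list.}
The players must learn their parts in a list before they can play it. They cannot all listen on their best arms at once, since these may coincide. Instead, they listen on the edges of the list itself.

\begin{lemma}\label{lem:deliver}
Suppose the clerks hold $\rho$ and a list of $d$ matchings whose edges all satisfy $\rho_e\ge\delta$, where $\delta\ge\eps$. Then every active player can learn her action in each matching, at a cost of
\[
\tO(sn\eps^{-q}+sd\,\eps^{1-q}+sd\,\delta^{-q}).
\]
\end{lemma}
\begin{proof}
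Cut each matching into $\lceil s/c\rceil$ groups of at most $c$ edges, and number all groups consecutively. For a player who is not a clerk, an \emph{appointment} consists of the number of a group containing one of her edges, together with the arm of that edge. Her appointments determine her actions. By sorting, a program with $\tO(sn+sd)$ work produces the following output.
\begin{itemize}
\item Each clerk gets her own $d$ actions.
\item The appointments in each group go to distinct clerks. Each comes with the same player's next appointment, or with an end marker.
\item Clerk $1$ gets the first appointment, if any, of every active player who is not a clerk, together with the smallest arm on which that player has $\rho_e\ge\eps$.
\end{itemize}
Clerk $1$ sends the first appointments on these arms, in order of rank, using $\eps$-windows. This takes no longer than $\tO(1)$ sweeps.

Then each group in turn is given $O(L)$ consecutive $\delta$-windows. Every player with an appointment in the group listens on its arm, and the clerk holding that appointment sends her the next one. The arms in a group are distinct, so these messages do not interfere. There are at most $2sd/c$ groups, and each costs $\tO(cw\delta^{-q})$. Lemma~\ref{lem:sim} and \eqref{eq:cost} bound the other costs.
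\end{proof}

\subsection{Algorithm for Theorem~\ref{thm:upper}(a).}
For $k\in[J]$, put
\[
\delta_k=2^{-k},\qquad E_k=\{e:\rho_e\ge\delta_k\},\qquad b_k=\lambda\delta_k^2/\eps,\qquad D_k=\lambda N\delta_k/\eps .
\]
Here $\lambda=O(L^2)$ is a power of two with $\lambda\ge10J(16+H)$, where $H=1+\log_2D_1$. The players maintain lower bounds $\ell_e\le\mu_e$, so a matching that looks good is good. The bonus steers the lists towards edges that have not yet been played in the current epoch. The steps are given in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{the algorithm for Theorem~\ref{thm:upper}(a)}\label{alg}
\DontPrintSemicolon
choose names, compute $\rho$, elect the clerks, and upload $\rho$\;
$\ell\leftarrow\rho$\;
\For{epoch $k=1,\dots,J$}{
 $U\leftarrow E_k$\;
 \For{$d=D_k,\,D_k/2,\,\dots,\,1$}{
  compute a list of $d$ matchings in $E_k$ whose score, with bonus $b_k$, is at least $F_d(U)-s\delta_k$\;
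  deliver the list\;
  play each matching for the $O(L\delta_k^{-r})$ rounds required by Lemma~\ref{lem:est}(c)\nllabel{line:play}\;
  remove the edges of the list from $U$\;
 }
 for each edge played in this epoch, apply Lemma~\ref{lem:est}(c) with $\delta=\delta_k$, and replace $\ell_e$ by the result if it is larger\;
 upload $\ell$\;
}
compute a matching in $E_J$ whose $\ell$-weight is within $s\eps$ of the maximum\;
deliver this matching and play it until the end\;
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:upper}(a).}
Let $\ell^k$ and $U_k$ be the values of $\ell$ and $U$ at the end of epoch $k$. Put $\ell^0=\rho$, $U_0=\emptyset$ and $\delta_0=1$. The weights used throughout epoch $k$ are $\ell^{k-1}$. Let $u_k=|M^*\cap U_k|$. An epoch may miss some edges of $M^*$, but the next lemma shows that it misses few.

\begin{lemma}\label{lem:cover}
For every $k\in[J]$, we have

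(i) $\ell^{k-1}(M^*\cap E_k)\ge V-16s\delta_k$, and

(ii) $\delta_ku_k\le s\eps/(10J)$.

\noindent Moreover, $\ell^J(M^*\cap E_J)\ge V-11s\eps$.
\end{lemma}
\begin{proof}
By \eqref{eq:rough}, every edge outside $E_j$ has $\mu_e\le5\delta_j$. Every edge of $E_j\setminus U_j$ was played in epoch $j$. So $e\notin U_j$ implies $\mu_e-\ell^j_e\le5\delta_j$, and this also holds for $j=0$. Given $e\in M^*$, take the largest $j\le k$ with $e\notin U_j$. Either $j=k$, or $e\in U_{j+1}$ and $5\delta_j=10\delta_{j+1}$. Since $\ell$ never decreases,
\begin{equation}\label{eq:error}
V-\ell^k(M^*)\le5s\delta_k+10\sum_{j=1}^k\delta_ju_j\qquad(0\le k\le J).
\end{equation}

We use induction on $k$. Suppose (ii) holds for all earlier epochs. Then \eqref{eq:error} gives $V-\ell^{k-1}(M^*)\le10s\delta_k+s\eps$. Deleting the edges outside $E_k$ loses at most $5s\delta_k$, which proves (i).

For (ii), let $U$ and $U'$ be the values of the set $U$ before and after the list of length $d$ in epoch $k$. Append to this list an optimal list of length $d$ for $U'$. The two lists earn their bonuses on the disjoint sets $U\setminus U'$ and $U'$. Hence
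\[
2F_{2d}(U)\ge\bigl(F_d(U)-s\delta_k\bigr)+F_d(U')\ge2F_d(U')-s\delta_k .
\]
The epoch has at most $H$ lists. Chaining these inequalities over $d=D_k,\dots,1$ gives
\[
F_1(U_k)\le F_{2D_k}(E_k)+\frac{Hs\delta_k}2\le V+\frac{b_ksn}{2D_k}+\frac{Hs\delta_k}2\le V+Hs\delta_k,
\]
where we used $\ell\le\mu$ and $b_k/D_k=\delta_k/N$. On the other hand, by (i), the single matching $M^*\cap E_k$ shows that $F_1(U_k)\ge V-16s\delta_k+b_ku_k$. Therefore $b_ku_k\le(16+H)s\delta_k$, and (ii) follows from the choice of $\lambda$.

The last claim follows from \eqref{eq:error} with $k=J$, after deleting the edges outside $E_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
We first bound the cost of communication. Electing the clerks takes $\tO(1)$ sweeps, and there are $J+1$ uploads. At most $JH+1=\tO(1)$ lists are computed; the final matching is a list with $d=1$ and $b=0$. By Lemma~\ref{lem:list}, a list in epoch $k$ takes
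\[
\tO\bigl(sn(1+b_k)/\delta_k+sD_k\bigr)=\tO(sn/\eps)
\]
work, so it costs $\tO(sn\eps^{-q})$ by Lemma~\ref{lem:sim}. Its delivery obeys the same bound by Lemma~\ref{lem:deliver}, since $D_k=\tO(n/\eps)$ and $D_k\delta_k^{-q}=\tO(n\delta_k^{1-q}/\eps)\le\tO(n\eps^{-q})$. The same holds for the final matching. So the total cost is $\tO(sn\eps^{-q})$.

Next consider Line~\ref{line:play} in epoch $k$. By Lemma~\ref{lem:cover}(i), every list has score at least $V-17s\delta_k$. If the list $M_1,\dots,M_d$ removes $z$ edges from $U$, then $\ell\le\mu$ gives
\[
\sum_{j=1}^d\bigl(V-\mu(M_j)\bigr)\le17ds\delta_k+b_kz .
\]
Summed over the lists of the epoch, this is at most $34D_ks\delta_k+b_ksn\le35D_ks\delta_k$. Each matching is played for $\tO(\delta_k^{-r})$ rounds. So these rounds contribute regret
\begin{equation}\label{eq:explore}
\tO(sn\delta_k^{2-r}/\eps)\le\tO(sn\eps^{1-r}),
\end{equation}
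which is $\tO(sn\eps^{-q})$ because $r-1\le q$.

Finally, the last matching has weight at least $V-12s\eps$ by Lemma~\ref{lem:cover}, so it contributes at most $12s\eps T$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(b).}
With collision information, a bit can be sent on any edge in one round. So we give every window length one, and replace ``receives a positive reward'' by ``pulls an arm without collision.'' Now every player gets a name and stays active. We skip the rough estimates, start from $\ell=0$, and let every $E_k$ contain all edges. After a census, the players of ranks $1,\dots,s$ become the clerks, and clerk $i$ owns arm $i$. First appointments are sent on arm~$1$.

Charge $s$ for every round of communication. A sweep costs $O(sn)$, a unit of work costs $\tO(1)$, and a delivery costs $\tO(sn+sd)$. The total is $\tO(sn/\eps)$. Lemma~\ref{lem:cover} and \eqref{eq:explore} are unchanged. As $r\ge2$, the expected regret is $\tO(s\eps T+sn\eps^{1-r})$. Taking $\eps$ within a factor $4$ of $(n/T)^{1/r}$ completes the proof. \qed

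\section{Proof of Theorem~\ref{thm:lower}.}\label{sec:lower}
Let $\omega$ denote all the random bits of the players. Without collision information, $\omega$ determines each player's \emph{silent schedule}: the actions she takes if all her rewards are zero. In any game, she follows this schedule up to and including the round of her first positive reward.

\subsection{Proof of Theorem~\ref{thm:lower}(a).}
Let $R$ be the supremum of the algorithm's expected regret over the games used below, and let $k=\min\{K,\lfloor m/2\rfloor\}\ge s/3$. Let $S_{a,t}$ be the set of players whose silent schedules pull arm $a$ in round $t$, and let $Z$ be the number of nonempty sets $S_{a,t}$. Choose a uniformly random matching $M$ with $k$ edges, independently of $\omega$, and let $P$ be its set of players. In both games below, edges outside $M$ always pay zero. So the players outside $P$ always follow their silent schedules.

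In the first game, the edges of $M$ always pay $1$. One unit of regret is incurred for every pair $(a,t)$ such that $M$ covers $a$ and $S_{a,t}\not\subseteq P$. The arm set and the player set of $M$ are independent, so for nonempty $S_{a,t}$ this has probability at least $k/(2K)$. Hence
\begin{equation}\label{eq:Z}
k\,\E Z/K\le2R .
\end{equation}

In the second game, each edge of $M$ pays $x^{-1/p}$ with probability $x\in(0,1]$ and pays $0$ otherwise. Assumption~1 holds, and the mean is $\nu=x^{1/q}$. Call $(a,t)$ \emph{exposed} if $S_{a,t}\subseteq P$ and $M$ matches $a$ to a member of $S_{a,t}$. If $|S_{a,t}|=h\ge1$, this has probability at most
\[
\Bigl(\frac km\Bigr)^h\frac hK\le\frac k{mK},
\]
because $k/m\le1/2$. By \eqref{eq:Z}, the expected number of exposed pairs is at most $2R/m$.

A player's first positive reward must occur at an exposed pair. The exposed pairs depend only on $\omega$ and $M$, so they are independent of the rewards. Thus the first positive rewards have expected sum at most $2R\nu/m$, and the expected number of players who ever receive one is at most $2Rx/m$. After her first positive reward, a player earns at most $\nu T$ in expectation. Since $V=k\nu$, the expected regret in the second game is at least
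\[
k\nu T-\frac{2R\nu}m-\frac{2Rx}m\,\nu T .
\]
Put $R_0=\frac k4T\min\{1,m/T\}^{1/(q+1)}$ and $x=\min\{1,m/T\}^{q/(q+1)}$, and use only this value of $x$, so that $R$ is a maximum over finitely many games. Then $k\nu T=4R_0$ and $R_0x\le km/4$. If $R<R_0$, the last display is at least $4R_0-R_0-2R_0=R_0>R$, a contradiction. So $R\ge R_0$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b).}\label{sec:central}
This is the usual change-of-measure argument. Let $x=\min\{1,n/T\}/25$. We choose laws $Q_0$ and $Q_1$ with means $\mu_0$ and $\mu_0+\Delta$. If $p\ge2$, they are Bernoulli with $\mu_0=1/2$ and $\Delta=\sqrt{x/8}$. If $p<2$, they pay $x^{-1/p}$ with probabilities $x/2$ and $x$, respectively, and pay $0$ otherwise; then $\Delta=x^{1/q}/2$. In both cases, bounding by the $\chi^2$-divergence in the second, $\KL(Q_0\|Q_1)\le x/2\le n/(50T)$.

Call the $s$ vertices on the smaller side of the bipartite graph \emph{rows}, and the other $n$ vertices \emph{columns}. Each row independently \emph{plants} its edge to a uniformly random column. Planted edges have law $Q_1$, and all other edges have law $Q_0$. Let $W$ be the number of distinct columns chosen. Then $V=s\mu_0+\Delta W$, and $\E W=n(1-(1-1/n)^s)\ge0.63s$.

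Fix a row and the choices of the other rows. Compare each of the $n$ possible games with the game in which this row plants nothing. In $T$ rounds, the edges of the row are sampled at most $T$ times in total. By the chain rule and the inequalities of Pinsker and Jensen, the average total variation distance between the histories is at most $\sqrt{T\KL(Q_0\|Q_1)/(2n)}\le1/10$. So in any round $t\le T+1$, the planted edge of the row lies in $M_t$ with probability at most $1/n+1/10\le0.6$. Hence $\E\mu(M_t)\le s\mu_0+0.6s\Delta$, and the expected regret is at least $0.03s\Delta T$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(c).}
In the first game, edge $(1,1)$ always pays $1$ and all other edges pay $0$. Let $X$ be the number of pulls of arm $1$ in the silent schedule of player $2$. The regret is at least $X$, so by hypothesis $\E X\le C\log T$ for some constant $C$.

In the second game, edge $(2,1)$ is Bernoulli with a fixed mean $\nu\le1/2$ and all other edges pay $0$. Given $\omega$, player $2$ sees only zeros with probability at least $(1-\nu)^X$, and then the regret is at least $\nu(T-X)$. The function $u\mapsto(1-\nu)^u(T-u)$ is convex and decreasing on $[0,T]$. By Jensen's inequality, the expected regret is at least $\nu T^{-2C\nu}(T-C\log T)$. It remains to take $\nu<\alpha/(2C)$. \qed

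\section{Relaxing the assumptions.}\label{sec:relax}

\subsection{Unknown time horizon.}
All players, including those who have become idle, can restart the algorithm with horizons $1,2,4,\dots$. The bounds of Theorem~\ref{thm:upper} grow polynomially in the horizon, so this loses only a constant factor.

\subsection{Unknown number of players.}
A common upper bound $\bar m\ge m$ suffices. A missing player can be treated as an unnamed player whose means are all zero. So the upper bounds hold with $\bar m$ in place of $m$.

\subsection{No idling.}
Assumption~2 cannot simply be dropped. Suppose $m=K=2$, collisions are not observed, and idling is forbidden. The silent schedule of player $2$ pulls some arm $a$ at least $T/2$ times in expectation. If edge $(1,a)$ always pays $1$ and all other edges pay $0$, then the expected regret is at least $T/2$.

\section{Proof of Theorem~\ref{thm:nash}.}\label{sec:nash}
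Here $q=1$ and $r=2$. Let $J$ be the smallest positive integer for which $\eps_0=2^{-J}$ satisfies $(8J+11)\eps_0\le\eps$. We use the tools of Section~\ref{sec:upper} with $\eps_0$ in place of $\eps$, and with $n/\eps\zeta$ in place of $nT$ in the definitions of $L$ and $\tO$. The failure probability is then at most $\zeta$. A sweep takes $\tO(n/\eps_0)$ rounds, and $1/\eps_0=\tO(1/\eps)$.

The players first elect the clerks. If nobody is active, then all means are at most $3\eps_0$, and it suffices that everybody idles. Otherwise, the active players follow their lanes for $O(1/\eps_0)$ sweeps and apply Lemma~\ref{lem:est}(c) with $\delta=\eps_0$. Let $\ell_e$ be the result if $\rho_e>0$, and let $\ell_e=0$ otherwise. By \eqref{eq:rough},
\[
\ell_e\le\mu_e\le\ell_e+3\eps_0\qquad\text{for every edge }e.
\]
Call a matching \emph{stable} if no player can raise her $\ell$-value by $\eps_0$ or more by moving to a free arm. Here unmatched players idle and have value $0$. Moving to an occupied arm earns nothing, so a stable matching is a $4\eps_0$-Nash equilibrium. The active players know $c$ and $w$, so they know which of the following cases holds.

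\emph{Case 1: $cw\ge s\eps_0$.} The players upload $\ell$. By Lemma~\ref{lem:list} with $d=1$, $b=0$ and $\delta=\eps_0$, the clerks compute a matching in $\{e:\rho_e>0\}$ of $\ell$-weight at least $V-4s\eps_0$. In $O(s)$ beats, all clerks learn this matching. Each clerk then looks for a move violating stability among the players assigned to her. A tournament selects one such move, if there is any, and announces it to all clerks in $\tO(1)$ beats. Each move raises the $\ell$-weight by at least $\eps_0$, and this weight never exceeds $V$. So after $4s$ repetitions the matching is stable. It is then delivered by Lemma~\ref{lem:deliver}. The total cost of this case is $\tO(sn/\eps_0)$. Dividing by $cw\ge s\eps_0$ shows that it takes $\tO(n/\eps_0^2)$ rounds.

\emph{Case 2: $cw<s\eps_0$.} By Lemma~\ref{lem:network}(iii), $V\le(8J+11)s\eps_0\le s\eps$, so every matching has sufficient welfare. The active players play one sweep of musical chairs for each threshold $\theta=1,1-\eps_0,\dots,\eps_0$, in this order. A player who receives a positive reward on an edge with $\ell_e\ge\theta$ stays on it forever. Suppose arm $a$ is free at the end and $\ell_{(i,a)}\ge\theta$ for some threshold $\theta$. Then player $i$ settled no later than in the sweep for $\theta$, and so her $\ell$-value is at least $\theta$. Hence the final matching is stable. The $1/\eps_0$ sweeps take $\tO(n/\eps_0^2)$ rounds.

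For the lower bound, suppose an algorithm meets the guarantee within $T$ rounds. Run it on the random Bernoulli game of Section~\ref{sec:central}, where $\Delta^2=\min\{1,n/T\}/200$. When it succeeds, $M_{T+1}$ contains at least $W-s\eps/\Delta$ planted edges. The expected number of planted edges in $M_{T+1}$ is at most $0.6s$, so $0.63-\eps/\Delta-\zeta\le0.6$. For $\zeta\le10^{-3}$, this gives $\Delta\le50\eps$. For $\eps\le10^{-3}$, it follows that $T\ge n/(5\cdot10^5\eps^2)$. \qed

\end{document}
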